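# An Elementary Proof of High-Confidence Off-Policy Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a new policy is used in a high-risk application, one may want to certify the variance of its returns from data collected by other policies. Chandak, Shankar, and Thomas (2021) constructed a confidence interval with guaranteed coverage for this purpose. The guarantee for their explicit interval rests, through a chain of citations, on an entropy-method inequality for self-bounding functions. We give a short, self-contained proof that uses one change of measure and two applications of Markov's inequality, with no loss in the constants. The key step is to center squared deviations at the Bernstein threshold rather than at the mean, so that the unknown variance cancels. We also repair their lower-bound algorithm for rewards of both signs.

## Introduction

In *reinforcement learning* (RL), a policy with a good expected return can still be too erratic to deploy. Chandak, Shankar, and Thomas (2021), henceforth CST, showed how to estimate and bound the variance of returns using *importance sampling* (IS). Their main result is the guaranteed coverage of their interval. It is stated in their Theorem 4 and made explicit by their Theorems 3, 5, and 6 and Algorithms 2 and 3.

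The argument ends with a union bound over confidence bounds on two moments. The work lies in showing that those bounds are valid. CST identify the relevant expectations by expanding sums over trajectories, and then invoke an inequality of Thomas, Theocharous, and Ghavamzadeh (2015). That inequality follows from the *empirical Bernstein inequality* of Maurer and Pontil (2009), whose proof uses:

1. a concentration theorem for self-bounding functions, proved by the entropy method (Maurer 2006);
2. a quartic inequality, which shows that the sample variance is self-bounding;
3. the resulting tail bound for the sample standard deviation;
4. Bennett's inequality.

In this paper, we replace these four steps with one lemma, whose complete proof takes about half a page. A standard change of measure supplies all the required expectations.

**Advantages:** (a) The proof imports no concentration result and only bounds sums of independent variables. (b) It covers both the general and the explicit interval, with the original constants, unequal truncation thresholds, and multiple behavior policies. (c) The same two lemmas give all of CST's Theorems 1–6.

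**Limitations:** (a) The closing union bound is the same as CST's. The simplification is in the results that feed into it. (b) We work in their formal setting of finite states, actions, and horizon. (c) We do not treat their approximate bootstrap intervals.

## Background and Problem Statement

Consider a *Markov decision process* (MDP) with finitely many states and actions, timesteps $0,\dots,T$, discount factor $\gamma\in[0,1)$, and rewards $R_t\in[R_{\min},R_{\max}]$. Episodes that end early are padded with importance ratio one and reward zero, in which case the reward range includes zero.

The return is $G:=\sum_{t=0}^T\gamma^tR_t$. With $c:=\sum_{t=0}^T\gamma^t$, it lies between $G_{\min}:=cR_{\min}$ and $G_{\max}:=cR_{\max}$. (CST's formula for $c$ omits the term $\gamma^T$, which is needed when the sums run to $T$.) For an *evaluation policy* $\pi$, let
$$\mu:=\mathbb E_\pi[G],\qquad M:=\mathbb E_\pi[G^2],\qquad \sigma^2(\pi):=M-\mu^2 .$$

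**Assumption 1.** The data are $n\ge2$ independent trajectories, drawn from *behavior policies* $\beta_1,\dots,\beta_n$. Every trajectory that is possible under $\pi$ is possible under each $\beta_i$.

**OVE Problem:** *Off-policy variance estimation* asks for an unbiased and strongly consistent estimator of $\sigma^2(\pi)$.

**HCOVE Problem:** Its *high-confidence* version asks for an interval that contains $\sigma^2(\pi)$ with probability at least $1-\delta$.

For a trajectory drawn from $\beta$, let $\rho(0,t):=\prod_{j=0}^t\pi(A_j|S_j)/\beta(A_j|S_j)$ and $\rho:=\rho(0,T)$. The *per-decision* and *coupled-decision* statistics with a constant control variate $b$ are
$$Y(b):=\sum_{j=0}^T\rho(0,j)\,\gamma^j(R_j-b),\qquad X(b):=\sum_{j,k=0}^T\rho(0,\max(j,k))\,\gamma^{j+k}(R_jR_k-b).$$
We also put $b_-:=\min(0,R_{\min}R_{\max})$ and $b_+:=\max(R_{\min}^2,R_{\max}^2)$, so that $b_-\le R_jR_k\le b_+$.

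Let $Z_i$ denote the value of a statistic $Z$ on trajectory $i$. Given fixed thresholds $\kappa_i>0$ and a level $\alpha\in(0,1)$, set $U_i:=\min(Z_i/\kappa_i,1)$ and $\ell:=\ln(2/\alpha)$. The truncated lower bound of Thomas et al. (2015) is
$$L_\alpha(Z):=\Big(\sum_i\frac1{\kappa_i}\Big)^{-1}\left[\sum_iU_i-\frac{7n\ell}{3(n-1)}-\sqrt{\frac{\ell}{n-1}\sum_{i,j}(U_i-U_j)^2}\right].\tag{1}$$
We use (1) only as a definition and prove its validity below.

For $\delta_1,\dots,\delta_4\in(0,1)$, define
$$\begin{aligned}
M_-&:=c^2b_-+L_{\delta_1}\big(X(b_-)\big), & M_+&:=c^2b_+-L_{\delta_3}\big(-X(b_+)\big),\\
\mu_-(\alpha)&:=G_{\min}+L_{\alpha/2}\big(Y(R_{\min})\big), & \mu_+(\alpha)&:=G_{\max}-L_{\alpha/2}\big(-Y(R_{\max})\big),\\
Q_+&:=\max_{y\in I(\delta_2)}y^2, & Q_-&:=\min_{y\in I(\delta_4)}y^2,
\end{aligned}\tag{2}$$
where $I(\alpha)$ is the closed segment joining $\mu_-(\alpha)$ and $\mu_+(\alpha)$. Each use of $L$ may have its own thresholds. The bounds on the variance are
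$$v^{\rm lb}:=M_--Q_+,\qquad v^{\rm ub}:=M_+-Q_-.\tag{3}$$
These are the outputs of CST's Algorithms 3 and 2, respectively, except that Algorithm 3 uses $0$ in place of $b_-$. The two choices agree unless $R_{\min}<0<R_{\max}$.

## Naïve Methods

Since $\rho G^2\ge0$, it is tempting to apply (1) directly to $X(0)$, as Algorithm 3 does. However, (1) is meant for nonnegative variables, and $X(0)$ can have a long negative tail when rewards have both signs. The following property shows that a correction is necessary. Proofs of all statements appear in the appendix.

**Property 1.** *Suppose $b_-$ is replaced by $0$ in (2), all thresholds equal $2$, and $\delta_1,\delta_2$ are fixed. There are an MDP, a policy $\pi$, and for each $n$ a behavior policy satisfying Assumption 1, such that $\Pr(v^{\rm lb}>\sigma^2(\pi))\to1$ as $n\to\infty$.*

This does not contradict CST's Theorem 4, which presupposes valid moment bounds.

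The main obstacle to an elementary proof is that the sample variance in (1) is not a sum of independent terms. Write
$$\bar U:=\frac1n\sum_iU_i,\qquad s^2:=\frac1n\sum_i(U_i-\bar U)^2.$$
For any constant $u$,
$$\frac1n\sum_i(U_i-u)^2=s^2+(u-\bar U)^2,\tag{4}$$
and the left side is such a sum. The natural choice is $u=\mathbb E\bar U$, but then the last term is the square of the error we are trying to bound, and it must be handled separately. Audibert, Munos, and Szepesvári (2009) center at the mean and obtain the coefficient $3$, whereas (1) needs $7/3$. We will choose a different $u$.

## Off-Policy Variance Estimation

We need only the following standard fact about IS.

**Lemma 1.** *Under Assumption 1, if $f$ is a bounded function of $(S_j,A_j,R_j)_{j\le t}$, then $\mathbb E_{\beta_i}[\rho(0,t)f]=\mathbb E_\pi[f]$.*

Applying it term by term gives CST's results on coupled decisions and control variates together.

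**Theorem 1.** *Under Assumption 1, for every $i$, every constant $b$, and $p\in\{1,2\}$,*
$$\mathbb E[Y_i(b)]=\mu-cb,\qquad \mathbb E[X_i(b)]=M-c^2b,\qquad \mathbb E[\rho_i(G_i^p-b)]=\mathbb E_\pi[G^p]-b .$$
*Moreover, $Y(R_{\min})$, $-Y(R_{\max})$, $X(b_-)$, and $-X(b_+)$ are nonnegative.*

Taking $b=0$ gives their Theorem 3. For general $b$, a confidence bound on any of these expectations can be shifted by a known constant to give one on $\mu$ or $M$. Together with the signs, this is the content of their Theorems 5 and 6.

For point estimation, split the indices into halves $\mathcal D_1,\mathcal D_2$ without looking at the data. Let $(X_i,Y_i)$ be either $(\rho_iG_i^2,\rho_iG_i)$ or $(X_i(0),Y_i(0))$. CST's *double-sampling* estimator is
$$\hat\sigma_n^2:=\frac1n\sum_iX_i-\Big(\frac1{|\mathcal D_1|}\sum_{i\in\mathcal D_1}Y_i\Big)\Big(\frac1{|\mathcal D_2|}\sum_{i\in\mathcal D_2}Y_i\Big).$$

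**Theorem 2.** *Under Assumption 1, $\mathbb E[\hat\sigma_n^2]=\sigma^2(\pi)$. With a single behavior policy, which is CST's standing convention, also $\hat\sigma_n^2\to\sigma^2(\pi)$ almost surely.*

## HCOVE using Concentration Inequalities

We now state the main theorem. Part (a) is CST's Theorem 4. Part (b) verifies its hypotheses for the explicit interval.

**Theorem 3 (Guaranteed coverage).** *Let Assumption 1 hold, and let $\delta_1+\delta_2+\delta_3+\delta_4\le\delta$.*

*(a) Let $M_\pm,Q_\pm$ be any statistics for which the inequalities*
$$M_-\le M,\qquad \mu^2\le Q_+,\qquad M\le M_+,\qquad Q_-\le\mu^2\tag{5}$$
*fail with probabilities at most $\delta_1,\delta_2,\delta_3,\delta_4$, respectively. Then the bounds (3) satisfy*
$$\Pr\big(v^{\rm lb}\le\sigma^2(\pi)\le v^{\rm ub}\big)\ge1-\delta .$$
*Taken alone, the lower and upper bounds fail with probabilities at most $\delta_1+\delta_2$ and $\delta_3+\delta_4$.*

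*(b) The statistics (2) satisfy the hypothesis of (a).*

### A Change of Center

The concentration needed for part (b) is contained in the next lemma.

**Lemma 2.** *Let $U_1,\dots,U_n\in[0,1]$ be independent, not necessarily identically distributed, and let $m:=\mathbb E\bar U$. For every $a>0$, with probability at least $1-2e^{-na}$,*
$$\bar U-m\le s\sqrt{2a}+2a .$$

To see the idea, let $\tau^2$ be the average of $\mathbb E(U_i-m)^2$, and take $u$ in (4) to be the Bernstein threshold $m+\tau\sqrt{2a}+a/3$. With high probability $\bar U\le u$. Replacing $\tau$ by $s$ through (4) then costs an extra $\sqrt{2a}\,(u-\bar U)$. But Bernstein's bound holds with exactly $u-\bar U$ to spare, which covers that cost. The point $u$ appears only in the proof, so it need not be known.

**Remark 1.** The thresholds may be tuned on held-out trajectories, as in CST. One conditions on those trajectories and applies Theorem 3 to the rest.

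**Remark 2.** Lemma 2 is slightly stronger than required. Theorem 3 remains true if, in (1), $7/3$ is replaced by $2$ and both occurrences of $n-1$ are replaced by $n$.

## Related Work

The estimators, the control variates, and the combination (3) are due to CST, and the truncation argument is due to Thomas et al. (2015). Lemma 1 is the usual justification of per-decision IS (Precup, Sutton, and Singh 2000). Rowland et al. (2020) point out that it applies to arbitrary functions of a partial trajectory.

Later work treats the whole distribution of returns (Chandak, Niekum, et al. 2021; Huang et al. 2022). The first of these papers derives a different interval for the variance from a confidence band. It builds the band with the bound of Thomas et al., and so relies on the same chain of results.

Proving an empirical Bernstein inequality from two ordinary tail bounds is an existing strategy (Audibert et al. 2009; Peel, Anthoine, and Ralaivola 2010). Our two tail estimates are also classical: they are Bernstein's inequality and a multiplicative Chernoff bound (see Boucheron, Lugosi, and Massart 2013). We derive both in full. What is new, to our knowledge, is the choice of center and the resulting cancellation, which let this strategy reach the constants in (1).

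Supermartingale methods give other, often tighter, empirical Bernstein bounds (Howard et al. 2021; Waudby-Smith and Ramdas 2024). They can be used in Theorem 3(a), but they produce intervals different from (2).

## Conclusion

We proved CST's coverage guarantee from a change of measure and Markov's inequality, after correcting one control variate for rewards of both signs. The argument needs no concentration theorem for the sample variance. Because it establishes (1) in general, it also shortens the proofs of other off-policy guarantees built on that bound.

# Appendix

## A: Proof for the Naïve Lower Bound

**Proof of Property 1.** Take $T=1$, $\gamma=1/2$, and reward range $[-1,1]$, so that $c=3/2$. The initial state is a uniform sign $\epsilon$, which the next state remembers. The rewards are $R_0=\epsilon$ and $R_1=-\epsilon$ whatever the actions. Thus $G=\epsilon/2$ and $\sigma^2(\pi)=1/4$.

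The policies agree at time $0$. At time $1$ there are two actions, of which $\pi$ always takes the first and $\beta$ takes the first with probability $n^{-2}$. With probability at least $1-1/n$, every sampled trajectory has $\rho(0,1)=0$, and then
$$X_i(0)=1,\qquad Y_i(-1)=1+\epsilon_i,\qquad -Y_i(1)=1-\epsilon_i .$$
These values lie in $[0,2]$, so each bound (1) is within $O(n^{-1/2})$ of the corresponding sample mean, which tends to $1$ in probability. Hence $M_-\to1$ and $\mu_\pm(\delta_2)\to\pm1/2$, and so $v^{\rm lb}\to3/4>1/4$ in probability. ∎

## B: Proofs for Off-Policy Variance Estimation

**Proof of Lemma 1.** Under a policy $q$, the prefix $(S_j,A_j,R_j)_{j\le t}$ has density $p_q:=\prod_{j\le t}q(A_j|S_j)$ with respect to a measure that depends only on the environment. Where $p_{\beta_i}>0$ we have $\rho(0,t)\,p_{\beta_i}=p_\pi$. By Assumption 1, the set where $p_{\beta_i}=0$ has probability zero under $\pi$. Multiply by $f$ and integrate. ∎

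**Proof of Theorem 1.** Applying Lemma 1 to each summand,
$$\mathbb E[Y_i(b)]=\mathbb E_\pi\sum_j\gamma^j(R_j-b)=\mu-cb,\qquad \mathbb E[X_i(b)]=\mathbb E_\pi\sum_{j,k}\gamma^{j+k}(R_jR_k-b)=M-c^2b .$$
The third identity is Lemma 1 with $t=T$. The four statistics are nonnegative because each of their summands is. ∎

**Proof of Theorem 2.** By Theorem 1, the three averages in $\hat\sigma_n^2$ have means $M,\mu,\mu$. The last two are independent, so $\mathbb E[\hat\sigma_n^2]=M-\mu^2$.

With a single behavior policy the ratios are bounded. Each average therefore consists of $N\ge\lfloor n/2\rfloor$ independent terms in a fixed interval. Rescale the terms to $[0,1]$, and apply Lemma 2 to $U_i$ and to $1-U_i$ with $a=2\ln(n)/N$. The error is $O(\sqrt{\ln(n)/n})$ except with probability at most $4n^{-2}$. By Borel–Cantelli, all three averages converge almost surely to their means. ∎

## C: Proofs for HCOVE

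**Proof of Lemma 2.** Let $\tau^2:=\frac1n\sum_i\mathbb E(U_i-m)^2$. The claim is trivial if $\tau=0$ or $2a>1$, so assume $\tau>0$ and $2a\le1$. Define
$$u:=\min\{1,\;m+\tau\sqrt{2a}+a/3\},\qquad W:=\frac1n\sum_i(U_i-u)^2 .$$

For independent bounded variables $V_i$, the inequality $x\le e^{x-1}$ gives $\mathbb E\,e^{\sum_iV_i}\le\exp\sum_i\mathbb E(e^{V_i}-1)$. By Markov's inequality, except with probability at most $e^{-na}$,
$$\frac1n\sum_iV_i\le\frac1n\sum_i\mathbb E(e^{V_i}-1)+a.\tag{6}$$
We use (6) twice.

*First event: $\bar U\le u$.* Define $\lambda\in(0,3)$ by $1/\lambda=\tau/\sqrt{2a}+1/3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, every $x\in[-1,1]$ satisfies
$$e^{\lambda x}-1\le\lambda x+\frac{\lambda^2x^2}{2(1-\lambda/3)}=\lambda\Big(x+\frac{\sqrt{2a}}{2\tau}\,x^2\Big).$$
Thus (6) with $V_i=\lambda(U_i-m)$ gives
$$\bar U-m\le\frac{\tau\sqrt{2a}}2+\frac a\lambda=\tau\sqrt{2a}+\frac a3 .$$
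As $\bar U\le1$ always, it follows that $\bar U\le u$.

*Second event: $\tau\le\sqrt W+\sqrt a$.* This is automatic if $\tau\le\sqrt a$. Otherwise let $\eta:=\sqrt a/(\tau-\sqrt a)$. For $w\in[0,1]$,
$$e^{-\eta w}-1\le\frac1{1+\eta w}-1\le-\frac{\eta w}{1+\eta}.$$
We have $(U_i-u)^2\in[0,1]$ and $\mathbb EW=\tau^2+(u-m)^2\ge\tau^2$. Thus (6) with $V_i=-\eta(U_i-u)^2$ gives
$$W\ge\frac{\tau^2}{1+\eta}-\frac a\eta=(\tau-\sqrt a)^2 .$$

*Cancellation.* Both events hold with probability at least $1-2e^{-na}$. When they do, (4) gives $\sqrt W\le s+(u-\bar U)$, and so $\tau\le s+(u-\bar U)+\sqrt a$. Since $\sqrt{2a}\le1$ and $u-\bar U\ge0$,
$$u-m\;\le\;\tau\sqrt{2a}+\frac a3\;\le\;s\sqrt{2a}+(u-\bar U)+\Big(\sqrt2+\frac13\Big)a .$$
Cancel $u$ and use $\sqrt2+1/3<2$. ∎

**Proof of Theorem 3.** (a) The first two inequalities in (5) imply $v^{\rm lb}\le M-\mu^2$, and the last two imply $M-\mu^2\le v^{\rm ub}$. Add the failure probabilities.

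(b) Let $Z_i\ge0$ be independent with $\mathbb EZ_i\le z$. The variables $U_i=\min(Z_i/\kappa_i,1)$ lie in $[0,1]$ and satisfy $nm\le z\sum_i1/\kappa_i$. Put $a=\ell/n$, so that $2e^{-na}=\alpha$. Since $\sum_{i,j}(U_i-U_j)^2=2n^2s^2$, the bracket in (1) is at most
$$n\big(\bar U-2a-s\sqrt{2a}\big).$$
By Lemma 2, this is at most $nm$ with probability at least $1-\alpha$. Hence $\Pr(L_\alpha(Z)>z)\le\alpha$.

By Theorem 1, this applies to $X(b_-)$, $-X(b_+)$, $Y(R_{\min})$, and $-Y(R_{\max})$, whose means are, respectively,
$$M-c^2b_-,\qquad c^2b_+-M,\qquad \mu-G_{\min},\qquad G_{\max}-\mu .$$
Therefore
$$\Pr(M_->M)\le\delta_1,\qquad \Pr(M_+<M)\le\delta_3,\qquad \Pr(\mu\notin I(\alpha))\le\alpha .$$
Finally, $\mu\in I(\delta_2)$ implies $\mu^2\le Q_+$, and $\mu\in I(\delta_4)$ implies $Q_-\le\mu^2$. ∎
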